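# Tolerance analysis for 0-1 knapsack problems in time subquadratic in the largest weight

Claude

*Autonomous unpublished manuscript*

## Abstract

The tolerance limits of a knapsack item tell how far its profit or weight can move before a given optimal solution stops being optimal. Pisinger and Saidi compute the exact limits of all $n$ items in time $O(nc\log n)$, where $c$ is the capacity. We remove the dependence on the capacity and make the dependence on $n$ additive. Let $W$ be the largest weight, and let the coefficients be positive integers of magnitude polynomial in $n+W$. Suppose that (max,+)-convolution has a deterministic algorithm with exponent $\rho\le2$ and polynomial dependence on the bit length. Then, for every fixed $\varepsilon>0$, all exact profit limits can be found in time $\tilde O(n+W^{\rho+\varepsilon})$ and all exact weight limits in time $\tilde O(n+W^{1+1/(3-\rho)+\varepsilon})$. The known value $\rho=1.834$ gives deterministic times $\tilde O(n+W^{1.835})$ and $\tilde O(n+W^{1.858})$. The first matches the best known bound in $n$ and $W$ for solving a single knapsack problem. Conversely, any exponent attained for the profit limits is also attained for the convolution of polynomially bounded sequences.

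**Keywords:** Knapsack Problem; Post-optimal Analysis; (max,+)-Convolution; Geometry of Numbers

## 1 Introduction

The coefficients of a knapsack problem are often estimates, so one would like to know which of them can be wrong, and by how much, without affecting the chosen packing. Tolerance analysis answers this question for one coefficient at a time. Each answer is the optimum of another knapsack problem, and the difficulty is to share the work among all of them.

Hifi et al. [9] gave algorithms whose limits are partly approximate. Pisinger and Saidi [12] characterized the exact limits and computed all of them in time $O(nc\log n)$. We know of no later work improving this bound.

Solving a single knapsack problem has meanwhile become much faster. Bringmann [3] and Jin [10] reached $\tilde O(n+W^2)$. After Alman and Vassilevska Williams [1] showed that (max,+)-convolution has an exponent $\rho<2$, Zhou [15] and Chen, Mao and Zhang [4] reached $\tilde O(n+W^{\max(\rho,3/2)+\varepsilon})$. These subquadratic algorithms treat one capacity, so using them for tolerance analysis costs a further factor $n$.

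The present paper avoids this factor. Table 1 compares the total running times.

**Table 1:** Time to find the exact limits of all items, for polynomially bounded integer coefficients.

| Method | Profit limits | Weight limits |
|---|---|---|
| Pisinger and Saidi [12] | $O(nc\log n)$ | $O(nc\log n)$ |
| Separate calls of [4, 15] | $\tilde O(n^2+nW^{1.835})$ | $\tilde O(n^2+nW^{1.835})$ |
| Theorem 1 | $\tilde O(n+W^{1.835})$ | $\tilde O(n+W^{1.858})$ |

Our construction builds on ideas of Zhou [15] and of Chen, Mao and Zhang [4]. From them we take the grouping of targets by LP prices in disjoint symmetric neighborhoods, the rounding with a reserve of cheap items, and the passage to a sublattice or an extra equation when rounding fails. We prove the versions that we need.

Their search may discard whatever cannot improve on an incumbent solution, whereas tolerance limits are determined by suboptimal solutions. We therefore build one tree, without an incumbent, that captures the optimum for every nearby capacity and every forced item. We also show that few items are undecided at each of its nodes. Maximal dissociated sets take the place of the progression theorem used in [15].

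Section 2 fixes notation and tools, and Section 3 states the main theorem. Section 4 builds the tree and Section 5 computes the limits from it. Section 6 proves the converse reduction.

## 2 The 0-1 Knapsack Problem

We consider

$$\text{(KP)}\qquad z^*=\max\{p\cdot x : w\cdot x\le c,\ x\in\{0,1\}^n\}.$$

The coefficients are positive integers of magnitude $(n+W)^{O(1)}$. As usual, $w_i\le c<\sum_l w_l$ for all $i$. The notation $\tilde O$ hides powers of $\log(n+W)$. We use $W$ only as an upper bound on the weights. We may therefore assume that it exceeds $n^{1/3}$ and any given constant, which does not affect the claimed running times.

The *class* $a$ consists of the items of weight $a$, ranked by decreasing profit. Let $P_a(m)$ be the total profit of its first $m$ items, or $-\infty$ if $m$ is out of range.

The (max,+)-convolution of $f$ and $g$ is $(f\oplus g)(t)=\max_s\{f(s)+g(t-s)\}$. Call $\rho\in[1,2]$ *admissible* if sequences of length $m$ with $b$-bit entries can be convolved deterministically in time $m^\rho(b+\log m)^{O(1)}$. By an algorithm of Liu, $\rho=1.834$ is admissible; see [15, Section 1.1 and Lemma 3.9].

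### 2.1 Geometric Tools

Fix a small $\eta\in(0,1/2)$, and let $D$ be the least integer with $\sum_{j=1}^{D}\eta/j\ge4$. Constants may depend on $\eta$. We write $X\lesssim Y$ if $X=O(W^{a\eta}Y)$ for an *absolute* constant $a$. The norm $\|\cdot\|$ is the maximum norm.

Let $\Lambda$ be a lattice and $B$ a symmetric convex body in $\mathbb R^d$, with $d$ constant. Facts (G1)–(G3) are standard; see [14, Chapter 3], and [8] for the algorithms.

- **(G1)** For $r\ge1$, a translate of $rB$ contains $O(r^d|\Lambda\cap B|)$ points of $\Lambda$.
- **(G2)** If $\Lambda\cap B$ spans $\mathbb R^d$, then $|\Lambda\cap B|=\Theta(\operatorname{vol}B/\det\Lambda)$.
- **(G3)** One can compute coordinates in which $B$ is a cube up to a constant factor. One can also compute a lattice basis and a symmetric box of integer coefficients whose combinations include $\Lambda\cap B$ and lie in $O(1)B$.
- **(G4)** Vectors of norm at most 1 whose sum has norm at most $R$ can be ordered so that all partial sums have norm at most $R+2d$. This follows from the Steinitz lemma [7].
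- **(G5)** There is $L=W^{o(1)}$, $L\ge1$, with the following property. Let $S_0$ be a polytope of full dimension in the span of a lattice of rank $O(\log W)$. One can either find a nonzero functional that is integral on the lattice and varies by at most $L$ on $S_0$, or conclude that every translate of $S_0/2$ in that span contains a lattice point.

For (G5), round $S_0-S_0$ by an ellipsoid [8] and apply Schnorr's reduction [13], with block size $\lceil\sqrt{\log W}\rceil$, to the dual lattice. This approximates the lattice width within a factor $W^{o(1)}$, using $W^{o(1)}$ operations and oracle calls. The flatness theorem [11] then gives the alternative.

A *progression* is the image of a symmetric integer box of constant dimension under a linear map to $\mathbb Z$. Its *volume* is the number of points in the box.

## 3 Tolerance Analysis

Let $x^*$ be an optimal solution. The intervals $[\alpha_{p_k},\beta_{p_k}]$ and $[\alpha_{w_k},\beta_{w_k}]$ consist of the nonnegative integer values of $p_k$ and $w_k$, respectively, for which $x^*$ stays feasible and optimal while all other data are unchanged.

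**Theorem 1** *Let $\rho$ be admissible and let $\varepsilon>0$ be fixed. Given an instance as in Section 2 and an optimal solution, a deterministic algorithm finds*

*i) the exact profit limits of all items in total time $\tilde O(n+W^{\rho+\varepsilon})$;*

*ii) the exact weight limits of all items in total time $\tilde O(n+W^{1+1/(3-\rho)+\varepsilon})$.*

For $e\in\{0,1\}$ define

$$Z_k^e(t)=\max\{p\cdot x: w\cdot x\le t,\ x_k=e\},\qquad \tau_k=\min\{t:Z_k^1(t)>z^*\}.$$

Adding a suitable item to $x^*$ shows that $c<\tau_k\le c+W$. In this notation, the characterization in [12] reads as follows.

**Lemma 1** *If $x_k^*=1$, the profit interval is $[p_k-z^*+Z_k^0(c),\infty]$ and $\beta_{w_k}=w_k+c-w\cdot x^*$. If $x^*_k=0$, the profit interval is $[0,p_k+z^*-Z_k^1(c)]$ and $\beta_{w_k}=\infty$. In both cases $\alpha_{w_k}=\max\{0,w_k+c+1-\tau_k\}$.*

**Proof:** When $p_k$ changes, only solutions with $x_k\ne x_k^*$ can overtake $x^*$. Increasing $w_k$ matters only if $x^*$ becomes infeasible. Decreasing $w_k$ by $\delta$ admits a better solution exactly when $\tau_k\le c+\delta$. □

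**Comment:** When $n$ is small, the familiar forward and backward dynamic programs give all limits in time $O(nc)$. Tabulate the optima of every prefix and every suffix of the items for capacities up to $2c$. A linear scan of the two tables adjacent to $k$ gives $Z_k^e(c)$, and a two-pointer scan gives $\tau_k$.

### 3.1 Normalization

We need $Z_k^e(t)$ only for $c\le t\le c+W$. An optimal solution then leaves less than $2W$ capacity unused. After adding $2W$ dummy items of weight 1 and profit 0, we may require weight exactly $t$.

Next, as in [15, Lemma 3.5], replace $p_i$ by $Yp_i+\sum_{l=0}^D(iX)^l$, where first $X$ and then $Y$ are sufficiently large powers of $W$. The original optimal values are recovered by dividing by $Y$ and rounding down. The new profits satisfy

$$\sum_i\gamma_ip_i\ne0\quad\text{for every integer }\gamma\ne0\text{ with }\|\gamma\|\le W^2\text{ and at most }D+1\text{ nonzero entries.}\tag{1}$$

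Indeed, the integers $\sum_i\gamma_ii^l$ are not all zero, by the Vandermonde determinant, and they are smaller than $X/2$ in absolute value. So the perturbation contributes a nonzero amount of absolute value less than $Y$.

From now on $p$ denotes the new profits, and $M=W^{O(1)}$ is a power of two exceeding their sum.

## 4 A Decomposition for Exact Tolerance Analysis

We build a rooted tree in which a node $v$ carries a set $\mathcal C_v$ of classes, a progression $G_v$, and integers $\sigma_v$ (its *size*), $h_v$ and $o_v$. The root has all classes and the leaves have none. A child $u$ of $v$ has $\mathcal C_u\subseteq\mathcal C_v$ and carries *base counts* $b^u_a$ for $a\in\mathcal C_v$.

The classes in $\mathcal C_v\setminus\mathcal C_u$ are *dropped* on the edge $(v,u)$. For such a class, a count $m$ is *allowed* if $|m-b_a^u|\le h_v$. The *range* of $a\in\mathcal C_v$ at $v$ is the smallest interval containing all its allowed counts on edges below $v$.

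A vector $\xi$ of class counts *follows* a root-to-leaf path if every edge $(v,u)$ of the path satisfies

$$\sum_{a\in\mathcal C_v}a\,\xi_a\in o_v+G_v,\qquad \sum_{a\in\mathcal C_v\setminus\mathcal C_u}|\xi_a-b_a^u|\le h_v .$$

**Theorem 2** *After $\tilde O(n)$ preprocessing, such a tree of constant depth can be built in time $\lesssim W$, with the following properties.*

*i) Every node has $\lesssim1$ children and $h_v\lesssim1$. The root has size $\lesssim W$, and the sizes in the subtree of $v$ add up to $\lesssim\sigma_v$.*

*ii) $G_v$ has volume $O(\sigma_v)$ and $\gtrsim\sigma_v$ elements. It contains every signed sum of at most $h_v$ weights from $\mathcal C_v$. A sum of constantly many progressions from the subtree of $v$ has $O(\sigma_v)$ elements, all of absolute value $\lesssim W$.*

*iii) The ranges at $v$ have total length $\lesssim\sigma_v$.*

*iv) Let $x$ be optimal for $Z_k^e(t)$, where $c\le t\le c+W$. Some path is followed by the count vectors of both $x$ and $x$ with $x_k$ complemented.*

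### 4.1 Nodes and Prices

At depth $j$ put

$$\nu_j=\lceil W^{\eta/(j+1)}\rceil,\qquad K_j=\nu_j^4,\qquad R_0=K_0,\qquad R_{j+1}=C_0K_j,$$

where $C_0$ is a large constant. We omit $j$ when discussing one node, and vectors $x$ are then restricted to the items of its classes.

A node gives each $a\in\mathcal C_v$ a column $A_a\in\mathbb Q^d$ with $\|A_a\|\le1$, where $d\le j+1$. The columns span $\mathbb R^d$ and generate a lattice $\Lambda$. There is a linear map $\omega$ with $\omega(A_a)=a$, and a center $o\in\Lambda$. Write

$$Ax=\sum_i x_iA_{w_i},\qquad N(r)=|\Lambda\cap[-r,r]^d|,\qquad\sigma_v=N(R).$$

A solution $x$ *reaches* the node if $\|Ax-o\|\le R$. At the root $A_a=a/W$ and $o=c/W$. We maintain $j<D$ and $N(\nu)=O(W^{3/2})$ by induction; see Lemma 4.

By LP duality, the concave function

$$F(t)=\max_{0\le x\le1}\{p\cdot x-M\|t-Ax\|\}=\min_{\|\pi\|_1\le M}\Big\{\pi\cdot t+\sum_i\max(0,p_i-\pi\cdot A_{w_i})\Big\}\tag{2}$$

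has both displayed forms, and $F\le M$. Put $\operatorname{gap}(x)=F(Ax)-p\cdot x\in[0,M]$. A *site* is a point $s\in\mathbb Z^d$ with $\|s-o\|\le R+1$ and $F(s)\ge-M$. There are $O(W^{8\eta})$ sites.

For a site $s$ fix a minimizing price $\pi$. Its *base* $b$ packs the items with $p_i>\pi\cdot A_{w_i}$. Define reduced costs $q_i=|p_i-\pi\cdot A_{w_i}|$ and signed columns $\bar A_i=(1-2b_i)A_{w_i}$. The *flips* of a solution are the items where it differs from $b$, and the *sum* of a set of flips is the sum of their signed columns.

The function $g(t)=F(s)+\pi\cdot(t-s)-F(t)$ is convex and nonnegative, and $g(s)=0$. For $y_i=|x_i-b_i|$ we have

$$Ax=Ab+\bar Ay,\qquad q\cdot y=\operatorname{gap}(x)+g(Ax).\tag{3}$$

If $x$ attains the maximum in (2) at $t$, then $F(t)\le p\cdot x+\pi\cdot(t-Ax)$ and $p\cdot x\le M$. Hence

$$q\cdot y\le g(t),\qquad\|t-Ax\|\le1-F(t)/M.\tag{4}$$

At most $d$ items have $q_i=0$. To see this, note that by (G1) and the pigeonhole principle the columns of any $d+1$ items satisfy an integer relation with coefficients at most $W^2$. If all their reduced costs vanished, this relation would contradict (1). So (4) at $t=s$ gives

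$$\|s-Ab\|\le d+2.\tag{5}$$

### 4.2 Anchors

The function

$$\Delta_s(z)=2F(s)-F(s+z)-F(s-z)=g(s+z)+g(s-z)$$

is convex and even. If $\Delta_s(z)=0$, then $g(s+z)=0$ and $F(s+z)\ge-3M$, so $\|z\|=O(1)$ by (4) and (5). Hence there is a least power of two $\Gamma_s$ such that $\Delta_s\le\Gamma_s$ on $[-\nu^3,\nu^3]^d$.

Call the pair $(s,\Gamma)$ *thin* if $\Gamma=\Gamma_s$, and *wide* if $\Gamma$ is a power of two with $\Gamma_s<\Gamma\le M$. Its *body* is

$$Q=Q_s=\{z:\|z\|\le K,\ \Delta_s(z)\le\Gamma\}\supseteq[-\nu^3,\nu^3]^d.$$

For each $\Gamma$ and each of the two types, choose a maximal family of pairs whose sets $s+Q_s/1000$ are disjoint. The chosen pairs are the *anchors*. The next lemma is the usual packing argument for Macbeath regions.

**Lemma 2** *Every pair $(t,\Gamma)$ has an anchor $(s,\Gamma)$ of the same type with $t\in s+Q_s/50$. The sum of $|\Lambda\cap Q_s|$ over all anchors is at most $W^{o(1)}\sigma_v$.*

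**Proof:** By maximality, $t+Q_t/1000$ meets $s+Q_s/1000$ for some anchor. Write a common point as $t'=s+z_1/3=t+z_2/3$ with $z_1\in Q_s$ and $z_2\in Q_t$. Let $g$ belong to $s$. Then $g(s\pm z_1/3)\le\Gamma/3$.

Since $g\ge0$ and $g+F$ is affine, $g\le2g(t)+\Gamma$ on $t+Q_t$. The identity $t=\frac34t'+\frac14(t-z_2)$ now gives $g(t)\le\Gamma$, so $g\le3\Gamma$ on $t+Q_t$.

For $z\in Q_t$, the point $s\pm z/4$ is the midpoint of $s-z_1/3$ and $t'\pm z/2\in t+Q_t$. Thus $\Delta_s(z/4)\le4\Gamma$, and $Q_t\subseteq16Q_s$. It follows that $t\in s+\frac{17}{1000}Q_s$.

Every point of $\mathbb R^d$ is within distance $d$ of $\Lambda$. So $s+Q_s/1000$ contains a copy of $Q_s/2000$ centered at a lattice point. Within one family these copies are disjoint and lie within $O(R)$ of $o$. By (G1), the family contributes $O(\sigma_v)$. The values of $F$ used here have polylogarithmic bit length, so there are polylogarithmically many families. □

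### 4.3 Children

Each anchor produces at most one child, whose base counts are those of the anchor's base $b$. We specify a set of *eligible* classes, new columns $\hat A_a$ for them, and a body $B$.

**Case 1: the anchor is thin.** All classes are eligible, $\hat A_a=A_a$ and $B=Q$.

For a wide anchor, call an item *cheap* if $q_i\le\Gamma/\nu^2$. Repeatedly remove from the cheap items a *layer*, that is, a maximal set whose signed columns have distinct subset sums. Empty layers are permitted. A layer with $r$ items has $2^r\le N(r)$, so $r\le r_0=\lceil3\log_2W\rceil$. By maximality, the column of every cheap item not yet removed is a $\{-1,0,1\}$-combination of the layer.

The lattices generated by successive layers therefore decrease. Two of them of equal rank have relative index at most $N(d)$, since every coset has a representative of norm at most $d$. So only $O(\log W)$ different lattices occur.

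Stop when $7\nu r_0+1$ consecutive layers generate the same lattice $\Lambda^*$. By then $O(\nu\log^3W)\le\nu^2/4$ items have been removed. Let $E$ be the $d\times r$ matrix of signed columns of the last layer. The preceding $7\nu r_0$ layers form the *reserve*, and the cheap items never removed are *free*.

A class is eligible if it has a free item. For such a class write $A_a=EU_a$ with $U_a\in\{-1,0,1\}^r$, and put $\bar U_i=(1-2b_i)U_{w_i}$.

**Case 2: the anchor is wide and $[\Lambda:\Lambda^*]\ge\nu$,** possibly infinite. Take $\hat A_a=A_a$ and $B=Q$.

**Case 3: the anchor is wide and $[\Lambda:\Lambda^*]<\nu$.** Put

$$S=\Big\{\sum_{i\text{ free}}y_i\bar U_i:0\le y\le1,\ q\cdot y\le\Gamma/4\Big\}+[-\nu,\nu]^r,\qquad S_0=S\cap\ker E.$$

Apply (G5) to $S_0$ and $\mathbb Z^r\cap\ker E$. If $\ker E=\{0\}$ or no functional is found, there is no child. Otherwise extend the functional to $\psi\in\mathbb Z^r$, which is possible because the kernel lattice is primitive. With $\theta$ from the next lemma, take

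$$\hat A_a=(A_a,\psi\cdot U_a),\qquad B=\{(z,m):z\in Q,\ |m-\theta(z)|\le L\}.$$

**Lemma 3** *In Case 3, $Q/8\subseteq E(S)$. If $\psi$ is found, one can compute a linear function $\theta$ such that the height $\psi\cdot\kappa-\theta(E\kappa)$ is $O(L)$ in absolute value whenever $\kappa\in8S$ and $E\kappa\in8Q$.*

**Proof:** Let $T=\{\sum_{i\text{ free}}y_i\bar A_i:0\le y\le1,\ q\cdot y\le\Gamma\}$. For $z\in Q$ we have $F(s+z)\ge-4M$, because $\Gamma\le M$. By (4) and (5), $z$ is within $O(1)$ of $\bar Ay$ for some fractional $y$ with $q\cdot y\le\Gamma$. The entries of $y$ on non-free items add up to at most $2\nu^2$. Thus $Q\subseteq T+Q/2$. Comparing support functions gives $Q/2\subseteq T$, and $T/4\subseteq E(S)$.

Choose a basis $z_1,\dots,z_d\in Q/8$ in which all points of $Q$ have bounded coordinates. Choose $\kappa_l^\pm\in S$ with $E\kappa_l^\pm=\pm z_l$, and set $\theta(z_l)=\psi\cdot\kappa_l^+$. As $0\in S_0$, heights on $S_0$ are at most $L$ in absolute value. Since $(\kappa_l^++\kappa_l^-)/2\in S_0$, the heights of all $\kappa_l^\pm$ are at most $2L$ in absolute value.

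Given $\kappa$, add a nonnegative combination of the $\kappa_l^\pm$, with bounded coefficients, that cancels $E\kappa$. The result lies in $O(1)S_0$, which proves the bound. □

In each case the child keeps the eligible classes with $\hat A_a\in(C_1/K)B$, where $C_1$ is a large constant. Its center is the sum of the new columns over the items of $b$ in those classes. We restrict to the span of the kept columns and use (G3) to choose coordinates in which the section of $(C_1/K)B$ lies in the unit cube and contains a constant multiple of it. The map $\omega$ is inherited. Consequently:

$$\text{the child's lattice points of norm at most }m\text{ correspond to points of }O(m/K)B.\tag{6}$$

A child without classes is a leaf, with $N\equiv1$.

**Lemma 4** *Every child $u$ of $v$ satisfies $N_u(\nu_j)\le N_v(\nu_j)/\sqrt{\nu_j}$. Hence the depth is less than $D$.*

**Proof:** Suppose first that no coordinate is added and the child's lattice has index at least $\nu$ in $\Lambda$. This covers Case 2, and Case 1 if the dimension falls. Signed sums of at most $\nu$ columns meet at least $\nu$ cosets. They give $\nu$ disjoint translates of the set counted by $N_u(\nu)$, all of norm $O(\nu)$. By (G1), $N_u(\nu)=O(N_v(\nu)/\nu)$.

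In Case 1, minimality of $\Gamma_s$ gives a point of norm at most $2\nu^3$ outside $Q$. Hence $\operatorname{vol}Q=O(\nu^3K^{d-1})$. If the dimension does not fall, (6) and (G2) again give $N_u(\nu)=O(N_v(\nu)/\nu)$.

In Case 3, Lemma 3 applied to $\nu$ times a unit vector shows that unit vectors have height $O(L/\nu)$. Take $\gamma\in\mathbb Z^r\cap\ker E$ with $\psi\cdot\gamma\ge1$ and write it as a sum of signed unit vectors. By (G4), order them so that the images under $E$ of all partial sums have norm at most $2d$. The heights go from 0 to at least 1 in steps of size $O(L/\nu)$. So there are $\Omega(\nu/L)$ points of $\Lambda$ of norm at most $2d$ whose $\theta$-values are pairwise at least $L/\nu$ apart modulo 1.

By (6), a point $(z,m)$ counted by $N_u(\nu)$ has $\|z\|=O(\nu)$ and $|m-\theta(z)|=O(L/\nu^3)$, with $m$ an integer. Thus $z$ determines $m$, and the translates of the set of these $z$ by the points just found are disjoint. Hence $N_u(\nu)=O(LN_v(\nu)/\nu)$.

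As $L=W^{o(1)}$, the inequality follows in all cases. A node of depth $D$ would have $N(\nu_D)=O(W^{3/2})/W^2<1$, which is impossible. □

### 4.4 Following an Optimal Solution

**Lemma 5** *Let $x$ be as in Theorem 2 iv), and suppose that it reaches a node $v$ with $\mathcal C_v\neq\emptyset$. Then it reaches a child of $v$ for which it has at most $2K$ flips in dropped classes.*

**Proof:** An integer point $t$ nearest to $Ax$ is a site. Let $\Gamma\ge\Gamma_t$ be the least power of two such that some 0-1 vector $x'$, differing from $x$ in at most $\nu$ items, has $\operatorname{gap}(x')\le\Gamma$. Since $\operatorname{gap}(x)\le M$, the pair $(t,\Gamma)$ is thin or wide. Take its anchor $(s,\Gamma)$ from Lemma 2. Both $Ab$ and $Ax'$ lie in $s+Q$. By (3), the flips of $x'$ have total reduced cost at most $2\Gamma$.

*The anchor has a child.* Suppose not, so that we are in Case 3. For $z\in Q/16$, Lemma 3 gives a point of $S$ mapped to $2z$. By convexity, $S\cap E^{-1}(z)$ contains a translate of $S_0/2$. Therefore

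$$\text{every }z\in\Lambda^*\cap Q/16\text{ equals }E\kappa\text{ for some }\kappa\in S\cap\mathbb Z^r.\tag{7}$$

Any $\nu-1$ vectors of $\Lambda$ have a nonempty subset with sum in $\Lambda^*$. So we can split the flips of $x$ into sets $Y_0$ and $Y_1$ such that $Y_0$ has sum $z_0\in\Lambda^*$, $k\notin Y_0$, and $|Y_1\cup\{k\}|\le\nu$. We construct a cheap replacement for $Y_0$ that avoids $Y_1\cup\{k\}$.

Discard the reserve layers meeting $Y_1\cup\{k\}$, and assign $6\nu$ of the others to each column of $E$. Each assigned layer has two subsets whose sums differ by that column. Choosing one of the two in each layer realizes every sum

$$z_1+E\gamma,\qquad\gamma\in\mathbb Z^r,\ \|\gamma\|\le3\nu,$$

for a fixed $z_1\in\Lambda^*$ of norm at most $\nu^2$. Each such choice costs at most $(\nu^2/4)(\Gamma/\nu^2)=\Gamma/4$.

The point $z_0-z_1$ is within $O(\nu^2)$ of $t-s\in Q/50$. By (7), $z_0-z_1=E\kappa$ with $\kappa\in S\cap\mathbb Z^r$. Represent $\kappa$ as in the definition of $S$. By passing to a basic optimal solution we may assume that $y$ has at most $r$ fractional entries. Set these entries, and those in $Y_1\cup\{k\}$, to zero.

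The remaining free items cost at most $\Gamma/4$. The sum of their vectors $\bar U_i$ differs from $\kappa$ by an integer vector of norm at most $2\nu+r\le3\nu$, which the reserve supplies. We obtain a replacement with sum $z_0$ and cost at most $\Gamma/2$.

The replacement preserves the weight of $x$ and the value of $x_k$. Since $x$ is optimal, $Y_0$ itself costs at most $\Gamma/2$. By (3), undoing the flips $Y_1$ gives a vector of gap at most $\Gamma/2$. The pair $(t,\Gamma)$ is wide, so this contradicts the minimality of $\Gamma$.

*The solution reaches the child.* Let $z$ be the sum of any subset of the flips of $x'$. By (3), $g\le2\Gamma$ at both $Ab+z$ and $Ax'-z$. The reflections of $Ab$ and $Ax'$ in $s$ lie in $s+Q$. Taking midpoints gives $g(s\pm z/2)\le2\Gamma$. Hence

$$z\in8Q\quad\text{whenever }\|z\|\le8K.\tag{8}$$

Call an item *regular* if it is a flip of both $x$ and $x'$ and, for a wide anchor, is free. All but $O(\nu^2)$ flips of $x$ and of $x'$ are regular. So (8) applies to the set of all regular flips and to every subset of at most $K$ of them. For each such set, the sum of the new signed columns lies in $O(1)B$. In Case 3 this uses Lemma 3, since the corresponding sum of the $\bar U_i$ lies in $8S$.

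Fewer than $K$ regular flips have new columns outside $(C_1/K)B$. Otherwise take $K$ of them, and use coordinates in which $B$ is a cube up to a constant factor. A constant fraction of the $K$ flips would be large in the same coordinate with the same sign. For large $C_1$, their sum would violate the bound just proved.

Thus at most $2K$ flips lie in dropped classes. The regular flips in kept classes have a sum in $O(1)B$, by subtraction. The other $O(\nu^2)$ flips in kept classes each lie in $(C_1/K)B$. In the child's coordinates, $x$ is therefore at distance $O(K)\le C_0K$ from the center. □

### 4.5 Proof of Theorem 2

Put $o_v=\omega(o)$ and $h_v=2K+1$. Let $G_v$ be the image under $\omega$ of the box that (G3) gives for $\Lambda\cap[-3R,3R]^d$. Delete all nodes that have no leaf in their subtree. Part iv) follows from Lemma 5, because $x$ reaches the root.

For i), a node has $\lesssim1$ anchors. By (6) and (G1), a child has size $O(L|\Lambda\cap Q|)$. By Lemma 2, the children of $v$ have total size at most $W^{o(1)}\sigma_v$. The depth is constant, so the same bound holds for the whole subtree.

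For ii), (6) shows that a child's lattice points of norm $O(R_{j+1})$ project, at most $O(L)$-to-one, to points of the parent's lattice of norm $O(R_j)$. Iterating this up to $v$ bounds the number of elements in sums of progressions. Iterating it up to the root, where $\omega$ is injective, gives $|G_v|\ge\sigma_v/W^{o(1)}$ and the bound on absolute values.

For iii) we use the proximity argument of [6]. Let $x$ be most profitable among the 0-1 vectors with the same $Ax$, and suppose that $\|Ax-o\|=O(R)$. Consider its flips of positive reduced cost relative to a child's base. No nonempty subset of them sums to zero, since undoing it would improve $x$. By (G4) they can be ordered with distinct partial sums of norm $O(R)$. Hence $x$ differs from that base in $O(\sigma_v)$ items.

This applies when $x$ is the base of another child of $v$. It also applies to the base $b^v$ restricted to $\mathcal C_v$, which is optimal for the parent's price and has $Ax=o$. Adding these differences over the subtree of $v$ gives $\lesssim\sigma_v$, by i). The allowances $h$ add $\lesssim|\mathcal C_v|\le\sigma_v$. This proves iii).

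Finally we bound the construction time. After sorting the classes and forming prefix sums, the dual objective in (2) and a subgradient can be evaluated in time $\tilde O(|\mathcal C_v|)$ by binary search in each class. Let the layers take the items of a class in order of reduced cost. The free items of a class then form two runs, and the same method evaluates the dual of optimization over $S$.

All geometric steps take place in dimension $O(\log W)$. By the ellipsoid method [8] and (G5), each needs $W^{o(1)}$ such evaluations. Bit lengths stay polylogarithmic, because the depth is constant. A layer is found greedily in time $\tilde O(N(1))$ by storing its $\{-1,0,1\}$-combinations, of which at most $N(r_0)$ are distinct. Thus node $v$ costs $\lesssim\sigma_v$, and the tree costs $\lesssim W$. □

## 5 Faster Tolerance Analysis

### 5.1 Overlapping Subproblems

A *table* is a function $\mathbb Z\to\mathbb Z\cup\{-\infty\}$, stored by its finite entries. Suppose that $f$ is supported on a translate of $G_v+G_v$. For any table $f'$, the values of $f\oplus f'$ on another such translate can be computed in time $\tilde O(\sigma_v^\rho)$. To do so, pull both tables back to constant dilates of the box defining $G_v$, and flatten the boxes with enough padding to prevent carries. We call this a *step at $v$*.

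For an edge $(v,u)$ we treat the dropped classes by color coding, as in [2, 5]. Let $\mu$ run over the first $h_v^2\lceil\log_2W\rceil+1$ primes. Any $h_v+1$ classes are distinct modulo some $\mu$, since the product of their differences is at most $W^{h_v^2}$.

For each residue $r$ modulo $\mu$, tabulate the best profit change obtained by moving at most one dropped class $a\equiv r$ from its base count to an allowed count. The table is indexed by the weight change. Convolve these $\mu$ tables, truncating to $G_v$ each time, and add the base weight and base profit of the dropped classes. Let $D_u$ be the maximum of the results over $\mu$. Let $D_u^{\mu,r}$ be the result for $\mu$ when the factor of residue $r$ is omitted.

Start with $I_u(0)=0$ at the leaves and compute upwards

$$J_u=(D_u\oplus I_u)\big|_{o_v+G_v},\qquad J_u^{\mu,r}=(D_u^{\mu,r}\oplus I_u)\big|_{o_v+G_v+G_v},\qquad I_v=\max_uJ_u.$$

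This takes $\lesssim1$ steps at each node, and time $\lesssim\sum_v\sigma_v^\rho\lesssim W^\rho$ in total. Define $O_v$ as the convolution of the tables $D_u$ along the path from the root to $v$. At the root its only finite entry is $O_v(0)=0$.

Every finite entry of these tables is the profit of an actual packing of the classes concerned, with the indexed weight and with allowed counts. Conversely, if $\xi$ follows a path, induction shows that the corresponding entries of $D,I,J,O$ are at least the corresponding parts of $\sum_aP_a(\xi_a)$.

Let item $k$ have weight $a$ and rank $m_k$. The best profit of $m$ items of class $a$ subject to $x_k=e$ is

$$P_k^1(m)=\begin{cases}P_a(m-1)+p_k&m<m_k\\P_a(m)&m\ge m_k\end{cases}\qquad P_k^0(m)=\begin{cases}P_a(m)&m<m_k\\P_a(m+1)-p_k&m\ge m_k.\end{cases}$$

For an edge $(v,u)$ dropping $a$, an allowed count $m$ and a prime $\mu$, consider

$$\big(O_v\oplus J_u^{\mu,\,a\bmod\mu}\big)\big(t-(m-b_a^u)a\big)-P_a(b_a^u)+P_k^e(m).\tag{9}$$

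If finite, this is the profit of a packing of weight $t$ with $x_k=e$. Now take an optimal packing and its path from Theorem 2 iv). Choose the edge that drops $a$, the packing's own count $m$, and a prime separating $a$ and the other classes that deviate on this edge. For these choices, (9) equals $Z_k^e(t)$. So $Z_k^e(t)$ is the maximum of (9).

### 5.2 Profit Tolerance Limits

Take $t=c$. A count vector of weight $c$ that follows a path through $v$ uses only entries of $O_v$ in $c-o_v-G_v$. We truncate $O_v$ to this set and compute the tables downwards, with one step per edge. Then $\lesssim1$ further steps per edge give all entries needed in (9), since they lie in $c+G_v$.

The first two terms of (9) do not depend on $k$. There are $\lesssim W$ choices of edge, class, count and prime, and we record the best value for each pair $(a,m)$. By the form of $P_k^e$, prefix and suffix maxima over $m$ give $Z_k^0(c)$ and $Z_k^1(c)$ for a whole class in linear time. Choosing $\eta$ small enough and applying Lemma 1 proves Theorem 1 i). □

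### 5.3 Weight Tolerance Limits

We find all $\tau_k$ by simultaneous binary search. In each of $O(\log W)$ rounds, item $k$ asks for $Z_k^1(t_k)$ at its own capacity $t_k$. A *lookup* is the evaluation of one entry of $O_v\oplus J_u$ or $O_v\oplus J_u^{\mu,r}$, with $O_v$ no longer truncated.

**Lemma 6** *A round takes $\lesssim W$ lookups and other operations, in addition to time $\tilde O(n)$.*

**Proof:** Let $a=w_k\in\mathcal C_u$. Call $k$ *undecided* at $u$ if the range of $a$ at $u$ contains both $m_k-1$ and $m_k$, and *decided* otherwise.

Suppose that $k$ is decided at a child $u$ of $v$. If all counts in its range are at least $m_k$, every packing recorded in $J_u$ contains $k$, and we take the candidate $(O_v\oplus J_u)(t_k)$. If all are less than $m_k$, none contains $k$, and we take $(O_v\oplus J_u)(t_k-a)+p_k$. The candidate is never more than $Z_k^1(t_k)$. By Theorem 2 iv), it equals $Z_k^1(t_k)$ if the path of an optimal packing passes through $u$. Items decided at the root are answered in the same way from the root's table $I$.

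For every other item, descend through the nodes where it is undecided. On an edge that drops its class, evaluate (9). At a child where it is decided, use the candidate above. Every root-to-leaf path meets one of these two situations, so the largest value found is $Z_k^1(t_k)$.

By Theorem 2 iii), $\lesssim\sigma_v$ items are undecided at $v$. Each causes $\lesssim1$ lookups there, and $\sum_v\sigma_v\lesssim W$. □

**Lemma 7** *Let $1\le V\le W$. After preprocessing in time $\lesssim WV+W^2V^{\rho-2}$, a lookup takes time $\tilde O(V)$.*

**Proof:** Call a node *large* if it and all its ancestors have size at least $V$. For every edge $(v,u)$ with $v$ large, we compute $O_u$, $O_v\oplus J_u$ and all $O_v\oplus J_u^{\mu,r}$ completely.

By Theorem 2 ii), each of these tables is supported in an interval of length $\lesssim W$. Cover this interval greedily by translates of $G_v+G_v$, each centered at a point not yet covered. The translates of $G_v$ with the same centers are disjoint, so there are $\lesssim W/\sigma_v$ of them. One step per translate costs $\lesssim W\sigma_v^{\rho-1}\le W\sigma_vV^{\rho-2}$ altogether. Summing over the large nodes gives $\lesssim W^2V^{\rho-2}$.

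If $v$ is not large, let $v_0$ be the first node on its path that is not large. Then $\sigma_{v_0}<V$, and $O_{v_0}$ is known completely. Write $O_v=O_{v_0}\oplus T_v$, where $T_v$ is the convolution of the tables $D_u$ between $v_0$ and $v$. By Theorem 2 ii), the tables $T_v$, $T_v\oplus J_u$ and $T_v\oplus J_u^{\mu,r}$ have $O(V)$ finite entries.

Computing these tables downwards by naive convolution costs $\lesssim V\sigma_v$ at $v$, and $\lesssim VW$ in total. A lookup is now a maximum of $O(V)$ sums. □

Take $V=W^{1/(3-\rho)}$, so that $W^2V^{\rho-2}=WV$. Since $\rho\le1+1/(3-\rho)$, the work of Section 5.1 also fits this bound. With $\eta$ small enough, Lemmas 1, 6 and 7 prove Theorem 1 ii). □

## 6 Convolution by One Tolerance Analysis

The following gadget is in the style of the reductions in [5].

**Theorem 3** *Let $\lambda\ge1$. Suppose that, given an optimal solution, all profit limits of instances as in Section 2 can be found in time $\tilde O(n+c^\lambda)$. Then integer sequences of length $m$ with polynomially bounded entries can be convolved in time $\tilde O(m^\lambda)$. As $W\le c$, this applies in particular to time $\tilde O(n+W^\lambda)$.*

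**Proof:** Let $f$ and $f'$ be indexed by $0,\dots,m-1$. By adding the same affine function of the index to both, we may assume that they are positive and increasing. Let $X$ exceed twice their largest entry. Take $c=16m$ and the following items:

- for each $i$, an item of weight $4m+i$ and profit $10X+f(i)$;
- for each $i$, an item of weight $2m+i$ and profit $X+f'(i)$;
- for $0\le t\le2m-2$, a probe of weight $10m-t$ and profit 1;
- one item of weight $c$ whose profit exceeds that of all the others together.

The last item alone is optimal. Forcing probe $t$ leaves capacity $6m+t<8m$. This holds no further probe and at most one item of the first kind. Beside an item of the first kind it holds at most one of the second kind, and otherwise at most three. The best choice is one item of each kind. By monotonicity, the forced optimum is $1+11X+(f\oplus f')(t)$. By Lemma 1, it can be read from the probe's upper profit limit. □

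## 7 Conclusion

For polynomially bounded integer coefficients, all exact tolerance limits of a 0-1 knapsack problem can be computed deterministically in time $\tilde O(n+W^{1.858})$. For the profit limits, the exponent is that of one convolution, up to an arbitrarily small loss.

The bounds are asymptotic. The constants grow very quickly as $\varepsilon$ decreases, and we make no claim of practical speed. It remains open whether the weight limits can also be found with exponent $\rho+\varepsilon$.

## References

[1] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] K. Bringmann. A near-linear pseudopolynomial time algorithm for subset sum. SODA 2017.

[3] K. Bringmann. Knapsack with small items in near-quadratic time. STOC 2024.

[4] L. Chen, Y. Mao, G. Zhang. Bounded integer programming via min-plus convolution. arXiv:2611.24386, 2026.

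[5] M. Cygan, M. Mucha, K. Węgrzycki, M. Włodarczyk. On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms* 15, 2019.

[6] F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. SODA 2018.

[7] V. S. Grinberg, S. V. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications* 14, 1980.

[8] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] M. Hifi, H. Mhalla, S. Sadfi. Sensitivity of the optimum to perturbations of the profit or weight of an item in the binary knapsack problem. *Journal of Combinatorial Optimization* 10, 2005.

[10] C. Jin. 0-1 knapsack in nearly quadratic time. STOC 2024.

[11] R. Kannan, L. Lovász. Covering minima and lattice-point-free convex bodies. *Annals of Mathematics* 128, 1988.

[12] D. Pisinger, A. Saidi. Tolerance analysis for 0-1 knapsack problems. *European Journal of Operational Research* 258, 2017.

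[13] C. P. Schnorr. A hierarchy of polynomial time lattice basis reduction algorithms. *Theoretical Computer Science* 53, 1987.

[14] T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[15] H. Zhou. Bounded knapsack in truly subquadratic time. arXiv:2611.15792, version of December 2026.
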